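# Optimal Exploration in Average-Reward Constrained Reinforcement Learning: The Exact Logarithmic Regret of Communicating CMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic regret of learning a Constrained Markov Decision Process (CMDP) from a single trajectory. For every communicating, strictly feasible finite CMDP $p$, the optimal regret under constraints in expectation is $(C_{\rm mean}(p)+o(1))\log T$, where $C_{\rm mean}(p)$ is the value of an explicit program. We prove the lower bound and give one algorithm that attains it on every instance, with no expected violation for large $T$. We assume no ergodicity or non-degeneracy, and we allow any semialgebraic structure on the model. The constant can be strictly smaller than the classical Lai–Robbins constant, and can be zero when the latter is positive. When constraints must hold along the realized trajectory, the classical constant is the exact answer if the Lagrange multiplier is unique. If it is not unique and costs are noisy, the optimal rate is $\Theta(\sqrt T)$.

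## 1 Introduction

A controller that runs continuously often has to respect budgets on energy, delay or wear while it learns. The standard model is the average-reward CMDP (Altman, 1999), in which one long-run cost is minimized subject to bounds on $m$ others. The learner does not know the dynamics and cannot reset the system.

The regret theory of this model has concentrated on worst-case and Bayesian guarantees. Chen et al. (2022) obtained $\tilde O(\sqrt T)$ regret and violation with an intractable algorithm. Provodin et al. (2024) gave a Bayesian $\tilde O(\sqrt T)$ bound for posterior sampling in communicating CMDPs. Yu, Bae and Lee (2026) reached this rate efficiently with high probability. These results do not say how much exploration a given CMDP requires. Without constraints, that question was answered for bandits by Lai and Robbins (1985), for ergodic MDPs by Burnetas and Katehakis (1997), and for communicating MDPs only recently (Boone and Maillard, 2025; Boone, 2025).

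| Work | Class | Regret | Violation | Guarantee |
|---|---|---|---|---|
| Provodin et al. (2024) | communicating | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | Bayesian |
| Chen et al. (2022); Yu, Bae and Lee (2026) | weakly communicating | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | worst case |
| Boone (2025) | communicating, $m=0$ | $\log T$, exact constant | – | each instance |
| Theorem 4.1 | communicating | $C_{\rm mean}\log T$, exact | none in expectation | each instance |
| Theorem 4.2 | communicating, unique multiplier | $C_{\rm path}\log T$, exact | realized excess $o(1)$ | each instance |

*Table 1: Guarantees in the average-reward setting. The last three rows are asymptotic.*

**Our main contribution** is the answer for communicating CMDPs, with matching upper and lower bounds.

The natural guess is that one pays the unconstrained constant of the Lagrangian MDP. For constraints in expectation this guess is wrong. An optimal solution mixes several deterministic behaviors, and a learner may draw one of them and certify only that one. This economy biases the expected costs. We show that a rarely executed *audit* can remove the bias at negligible cost, and that no further saving is possible.

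The results are statistical and asymptotic. The algorithm knows the horizon, and we do not claim that it is computationally efficient.

Section 2 defines the problem and the constants, and Section 3 gives the algorithm. Section 4 states the results and key lemmas. Section 5 discusses earlier work and Section 6 concludes. The Appendix contains the full proofs.

## 2 Problem formulation

### 2.1 Constrained Markov Decision Processes

Let $\mathcal X=\mathcal S\times\mathcal A$ be a finite set of state-action pairs, with $S=|\mathcal S|$, and let $s_x$ be the state of the pair $x$. Playing $x$ produces an observed outcome $o$ in a finite set $\mathcal O$, with unknown law $p_x$. Known maps turn the outcome into a next state and a cost vector $c(x,o)\in[0,1]^{m+1}$. The thresholds $\tau_1,\dots,\tau_m\in[0,1]$ are known. Taking $\mathcal O=\mathcal S$ covers the model of Provodin et al., and larger $\mathcal O$ allows unknown random costs.

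We call $p=(p_x)_x$ the *model*. A bar denotes a mean under $p_x$, and $p_xh$ is the mean of $h$ at the next state. A superscript or argument $q$ refers to another model $q$. Unmarked norms are maximum norms, and $\|q-p\|_Y$ is the distance over the pairs in $Y$.

**Linear programming.** A vector $\xi\in\mathbb R^{\mathcal X}$ is *balanced* if $\sum_x\xi_x(p_xh-h(s_x))=0$ for all $h:\mathcal S\to\mathbb R$. A *flow* is a nonnegative balanced vector. The optimal cost is

$$J^*=\min\{\langle\mu,\bar c_0\rangle:\ \mu\text{ a flow},\ \|\mu\|_1=1,\ \langle\mu,\bar c_i\rangle\le\tau_i\text{ for }i\in[m]\}.\tag{1}$$

Put $f_0=c_0-J^*$ and $f_i=c_i-\tau_i$. Let $Z$ be the union of the supports of the optimal solutions. Let $I\subseteq[m]$ be the set of constraints that are tight in every optimal solution, and $I^c=[m]\setminus I$.

By strict complementarity (Goldman and Tucker, 1956), some optimal $\mu^*$ has support $Z$ and is slack on $I^c$. There are also $\lambda\ge0$ with support $I$ and a function $h$ such that

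$$\Delta_x:=\bar f_0(x)+\sum_{i\ge1}\lambda_i\bar f_i(x)+p_xh-h(s_x)\ge0,\qquad \Delta_x=0\iff x\in Z.\tag{2}$$

**Cycles.** A *cycle* $B\subseteq\mathcal X$ is the set of pairs used in a recurrent class of a deterministic policy. Let $\mu_B$ be its stationary distribution and $v_i(B)=\langle\mu_B,\bar f_i\rangle$. Every flow is a nonnegative combination of the $\mu_B$ (Puterman, 1994). The policy $\pi_B$ plays the actions of $B$ on the states of $B$, and uniformly random actions elsewhere.

Let $\mathcal B$ be the set of cycles contained in $Z$. Let $K\subseteq I$ be the lexicographically first set for which the vectors $(v_k(B))_{B\in\mathcal B}$, $k\in K$, form a basis for the span of those indexed by $I$. By (2), $v_0=-\sum_i\lambda_iv_i$ on $\mathcal B$. Hence there are $\beta_i\in\mathbb R^K$ with

$$v_i(B)=\beta_i\cdot v_K(B)\qquad(B\in\mathcal B,\ i\in I\cup\{0\}).\tag{3}$$

An *optimal mixture* is a probability vector $w$ on $\mathcal B$ such that $\sum_Bw_B\mu_B$ solves (1). Equivalently, $\sum_Bw_Bv_i(B)$ is zero for $i\in K$ and nonpositive for $i\in I^c$. Decomposing $\mu^*$ gives an optimal mixture $w^\circ$ that has positive entries and is slack on $I^c$.

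A *multiplier* is any $\lambda'\ge0$ with $v_0(B)+\sum_i\lambda'_iv_i(B)\ge0$ for every cycle $B$. If the multiplier is unique, then $K=I$. Otherwise a small multiple of a linear dependence among the vectors indexed by $I$ could be added to $\lambda$.

**Restricted programs.** For $Y\subseteq\mathcal X$, restrict (1) to flows supported on $Y$. This defines a value $J_Y$, infinite if the program is infeasible, and otherwise sets $Z_Y,I_Y,K_Y,\mathcal B_Y$. They depend only on $(p_x)_{x\in Y}$. When $J_Y=J^*$, both (3) and the description of optimal mixtures hold for the restricted program.

### 2.2 The reinforcement learning problem

The learner knows $T$ and a class $\mathcal M$ containing $p$. It starts from a fixed state and may randomize. Let $F_i=\sum_{t\le T}f_i(x_t,o_t)$, and define

$$R_i(T)=\mathbb E F_i,\qquad V_i(T)=\mathbb E(F_i)_+ .$$

Thus $R_0$ is the regret. For $i\ge1$, $R_i$ is the violation in expectation and $V_i$ is the mean realized excess. If $N_x$ counts the visits to $x$, then (2) gives

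$$R_0+\sum_{i\ge1}\lambda_iR_i=\langle\mathbb EN,\Delta\rangle+O(1).\tag{4}$$

An algorithm is *consistent* if $R_i(T)\le T^{o(1)}$ for all $i\ge0$ on every model in $\mathcal M$. It is *pathwise consistent* if also $V_i(T)\le T^{o(1)}$ for all $i\ge1$ on every model.

### 2.3 Assumptions

**Assumption 2.1.** Every model in $\mathcal M$ is communicating, and its program (1) has a feasible point at which all $m$ constraints are strict.

No bound on the diameter or on the margin is needed. Mixing with the uniform policy gives a flow $\nu$ with positive entries and $\langle\nu,\bar f_i\rangle<0$ for all $i\ge1$.

**Assumption 2.2.** $\mathcal M$ is semialgebraic, that is, a finite union of sets defined by finitely many polynomial equations and inequalities.

By the Tarski–Seidenberg theorem, any set defined from semialgebraic sets by a first-order formula is semialgebraic. So the class of *all* models satisfying Assumption 2.1 qualifies. So do its subclasses with known supports, shared parameters, linear or factored transitions, or a unique multiplier.

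### 2.4 The exploration programs

Write $\mathrm{KL}_\xi(p,q)=\sum_x\xi_x\mathrm{KL}(p_x\|q_x)$, with $0\cdot\infty=0$. For $\mathcal H\subseteq\mathcal M$, let

$$\mathrm{Alt}(\mathcal H)=\{q\in\mathcal H:q=p\text{ on }Z\},\qquad \Xi(\mathcal H)=\{\text{flows }\xi:\mathrm{KL}_\xi(p,q)\ge1\ \ \forall q\in\mathrm{Alt}(\mathcal H)\}.$$

We use two kinds of hypotheses:

$$\mathcal H_B=\{q\in\mathcal M:B\notin\mathcal B(q)\},\qquad \mathcal G_Y=\{q\in\mathcal M:J_Y(q)>J^*(q)\}.$$

The first says that $B$ is part of no optimal solution. The second says that $Y$ supports no complete optimal solution. Define

$$C_{\rm mean}(p)=\inf\Big\{\sum_Bw_B\langle\xi_B,\bar f_0\rangle:\ w\text{ an optimal mixture},\ \xi_B\in\Xi(\mathcal H_B),\ \sum_Bw_B\langle\xi_B,\bar f_i\rangle\le0\ \ \forall i\ge1\Big\},\tag{5}$$

$$C_{\rm path}(p)=\inf\big\{\langle\xi,\bar f_0\rangle:\ \xi\in\Xi(\mathcal G_Z),\ \langle\xi,\bar f_i\rangle\le0\ \ \forall i\ge1\big\}.\tag{6}$$

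These satisfy $0\le C_{\rm mean}\le C_{\rm path}<\infty$. The first inequality follows from (2). For the second, if $q=p$ on $Z$ and $q\notin\mathcal G_Z$, then $\mu^*$ is optimal for $q$. Hence $\mathrm{Alt}(\mathcal H_B)\subseteq\mathrm{Alt}(\mathcal G_Z)$. For the third, (2) survives small changes of $p$ outside $Z$. So $\mathrm{Alt}(\mathcal G_Z)$ is bounded away from $p$, and a large multiple of $\nu$ is feasible in (6).

## 3 CertConRL: Learning algorithm for constrained reinforcement learning

The algorithm uses the scales

$$L=\log T,\qquad \delta=L^{-1/50},\qquad b=(\log(1/\delta))^{1/3},\qquad \varepsilon=e^{-b^2},\qquad \rho=\delta^7 .$$

For each fixed $k$, both $e^{kb}\varepsilon$ and $\delta/\varepsilon^k$ tend to zero. Durations are rounded to integers, and for small $T$ the algorithm acts arbitrarily.

**Types.** The sets $Z$, $I$ and $K$ are discontinuous in the model, so estimates have to be rounded. The *$Y$-type* of $q$ records the supports of $q_x$ for $x\in Y$, whether $J_Y(q)$ is finite, and if so the sets $Z_Y,I_Y,K_Y$ of $q$. The *type* of $q$ records all its $Y$-types and the list of $Y$ with $q\in\mathcal G_Y$.

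The models of a given type form a semialgebraic set. Write it as a finite union of sets $\{g_0=0,\ g_1>0,\dots,g_k>0\}$ and replace each "$>0$" by "$\ge\varepsilon$". This gives a compact subset. Let $\mathcal M_\varepsilon$ be the union of these subsets over the finitely many types.

**Steering.** The procedure $\mathrm{Steer}(q,Y,y)$ uses all remaining time to bring its own sum of $f_{K_Y}$ to a target $y$. All its sets are computed from $q$. It works in rounds. When $n$ steps remain and $y'$ is the part of the target still to be collected, the round has length $n'=n-\lfloor\sqrt\delta\,n\rfloor$. The procedure picks a probability vector $w$ on $\mathcal B_Y$ with

$$\sum_Bw_Bv^q_{K_Y}(B)=y'/n',\qquad \sum_Bw_Bv_i^q(B)\le-1/b\quad(i\in I_Y^c),\tag{7}$$

or any probability vector if there is no solution. It then follows each $\pi_B$ for $w_Bn'$ steps.

**Survey and fallback.** A *survey* plays uniformly random actions for $L\delta^{-6}$ steps. It forms an empirical model from the first $L\delta^{-5}$ outcomes that it sees at each pair, and returns some $q\in\mathcal M_\varepsilon$ within $\delta^2$ of that model. The *fallback* is a survey followed by $\mathrm{Steer}(q,\mathcal X,0)$. If a survey or the audit below lacks the required samples, or no such $q$ exists, the algorithm acts arbitrarily from then on.

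### 3.1 Algorithm description

Given an estimate $\tilde p$, let $\tilde\Xi(\mathcal H)$ be the set of flows $\xi$ of $\tilde p$ with entries in $[1/b,b]$ such that

$$\mathrm{KL}_\xi(\tilde p,q)\ge1+1/b\quad\text{for all }q\in\mathcal H\cap\mathcal M_\varepsilon\text{ with }\|q-\tilde p\|_{Z(\tilde p)}\le\delta.\tag{8}$$

Below, $\hat p$ and $N$ are the current empirical model and visit counts.

> **Algorithm 1 (CertConRL).** With probability $\rho$, run Algorithm 2. Otherwise run the following *main branch*.
>
> 1. **Pilot.** Play uniformly for $\sqrt L$ steps. Pick $\tilde p\in\mathcal M_\varepsilon$ with $\|\tilde p-\hat p\|\le2\delta^2$ and $\|\tilde p-\hat p\|_{Z(\tilde p)}\le2\delta^8$.
> 2. **Plan.** Solve (5) for $\tilde p$ to within $1/b$, with $\tilde\Xi$ in place of $\Xi$ and with right-hand sides $-1/b$ in place of $0$. Draw $B\sim w$. Put $\xi=\xi_B$ and $\mathcal H=\mathcal H_B$.
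> 3. **Explore.** Follow $\pi(a|s)\propto\xi_{(s,a)}$ for $\|\xi\|_1L$ steps.
> 4. **Oversample.** Follow $\pi_{B'}$ for $L\delta^{-3}$ steps, for each $B'\in\mathcal B(\tilde p)$.
> 5. **Test.** Let $\mathcal Q=\{q\in\mathcal M_\varepsilon:\mathrm{KL}_N(\hat p,q)\le L+\sqrt L\}$. The test passes if every $q\in\mathcal Q$ satisfies $q\notin\mathcal H$ and $\|q-\tilde p\|_{Z(\tilde p)}\le\delta$.
> 6. **Commit.** If the test passes, follow $\pi_B$ until time $T$.
>
> If Step 1 or 2 has no solution, or the test fails, run the fallback.

We call Steps 1–5 the *probe*. For large $T$ it never lasts more than $L\delta^{-5}$ steps. Let $D_B$ be the total duration assigned to $\pi_B$ in Steps 4 and 6. It is determined by the probe.

> **Algorithm 2 (Audit).** Put $\ell=S!\,\lceil L^3\rceil$.
>
> 1. Run a survey to get $q$. Compute $Z,\mathcal B,K$ from $q$.
> 2. Follow each $\pi_B$, $B\in\mathcal B$, for $\ell$ steps. The *pool* consists of the first $L^2$ outcomes of each pair in $Z$ and the first $L\delta^{-5}$ outcomes of every other pair.
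> 3. Let $\hat d_B$ be the expectation of $D_B$ when the probe is simulated from the initial state, with outcomes drawn from the pool without replacement.
> 4. Follow each $\pi_B$, $B\in\mathcal B$, for $2\ell$ more steps. Let $\hat v(B)$ be the average of $f_K$ over the last $\ell$ of them.
> 5. Let $G$ be the sum of $f$ over Steps 2 and 4. Run $\mathrm{Steer}(q,\mathcal X,y)$ with
> $$y=-G_K-\frac{1-\rho}{\rho}\sum_B\hat d_B\,\hat v(B).$$

**Pathwise variant.** This variant never audits. In Step 2 it solves (6) with the same modifications, and puts $\mathcal H=\mathcal G_Y$ for $Y=Z(\tilde p)$. In Step 6 it runs $\mathrm{Steer}(\tilde p,Y,-G_{K_Y}-\sqrt L\,\mathbf 1)$, where $G$ is the sum of $f$ over the probe.

### 3.2 Importance of randomization and of the audit

**Example 3.1.** There is one state and one constraint, with $\tau\in(0,1)$. Action $a_0$ has costs $(1,0)$. Actions $a_1,a_2$ have constraint cost $1$ and Bernoulli main costs with unknown means $\theta_1,\theta_2\in(0,1)$. Suppose $\theta_1<\theta_2$. The optimal mixture gives weight $\tau$ to $a_1$ and $1-\tau$ to $a_0$. Every model uses $a_0$, so $a_0$ needs no certificate. With $\mathrm{kl}$ the Bernoulli divergence,

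$$C_{\rm path}=\frac{\theta_2-\theta_1}{\mathrm{kl}(\theta_2,\theta_1)},\qquad C_{\rm mean}=\tau\,C_{\rm path}.$$

Here the smaller constant is easy to attain. With probability $\tau$, run an optimal bandit algorithm on $\{a_1,a_2\}$, and otherwise always play $a_0$.

**Example 3.2.** Remove $a_2$ and give $a_0$ the costs $(1/2,0)$. For $\theta_1>1/2$,

$$C_{\rm path}=\frac{\theta_1-1/2}{\mathrm{kl}(\theta_1,1/2)},\qquad C_{\rm mean}=0.$$

A learner that drops $a_1$ after $o(\log T)$ trials will also drop it wrongly when $\theta_1<1/2$, with probability $T^{-o(1)}$. Without constraints, this would destroy consistency. Here, the budget left unused on those runs can be spent on other runs. The amount depends on an unknown error probability and must be matched almost exactly. The audit estimates it without bias.

## 4 Regret bound

**Theorem 4.1 (Constraints in expectation).** Under Assumptions 2.1 and 2.2, the following hold for every $p\in\mathcal M$.

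(a) If an algorithm is consistent and has $R_i(T)\le o(\log T)$ at $p$ for all $i\ge1$, then
$$\liminf_{T\to\infty} R_0(T)/\log T\ge C_{\rm mean}(p).$$

(b) Algorithm 1 has $R_i(T)\le0$ for all $i\ge1$ and all large $T$, and
$$\lim_{T\to\infty} R_0(T)/\log T=C_{\rm mean}(p).$$

**Theorem 4.2 (Constraints along the trajectory).** Suppose in addition that every model in $\mathcal M$ has a unique multiplier. The following hold for every $p\in\mathcal M$.

(a) If an algorithm is pathwise consistent and has $R_i(T)\le o(\log T)$ at $p$ for all $i\ge1$, then $\liminf R_0(T)/\log T\ge C_{\rm path}(p)$.

(b) The pathwise variant has $V_i(T)\to0$ for all $i\ge1$, and $R_0(T)/\log T\to C_{\rm path}(p)$.

The value $J^*$ is convex in $\tau$, so the multiplier is unique for almost every strictly feasible threshold vector. The condition cannot be dropped.

**Proposition 4.3.** Suppose $p\in\mathcal M$ has two multipliers $\lambda'\ne\lambda''$. Suppose also that at no pair $x$ is $\sum_i(\lambda'_i-\lambda''_i)c_i(x,o)$ almost surely a function of the next state. Then every algorithm, even one that knows $p$, has $\max(R_0,V_1,\dots,V_m)=\Omega(\sqrt T)$. The fallback attains this order.

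**Remark 4.4.** When the multiplier is unique, $C_{\rm path}$ is the classical constant of the unconstrained MDP with cost $c_0+\sum_i\lambda_ic_i$, relative to the class $\mathcal M$. Indeed, since $K=I$, reweighting the cycles of $\mathcal B$ moves the constraints in $I$ in any direction at no Lagrangian cost. So (6) equals $\inf\{\langle\xi,\Delta\rangle:\xi\in\Xi(\mathcal G_Z)\}$. For the same reason, a model that agrees with $p$ on $Z$ lies in $\mathcal G_Z$ exactly when its optimal Lagrangian cost is smaller than that of $p$.

### 4.1 Key lemmas

From now on $p$ is fixed and $T$ is large. Constants, including $c>0$, may depend on $p$ and $\mathcal M$, but not on $T$ or on the data. The sets $Z,I,K,\mathcal B$ are those of $p$.

**Lemma 4.5 (Separation lemma).** We have $p\in\mathcal M_\varepsilon$. For every $q\in\mathcal M_\varepsilon$:

(a) If $\|q-p\|_Y\le2\delta$, then $q$ has the $Y$-type of $p$.

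(b) If $\mathcal H$ is a union of types, $q\in\mathcal H$ and $\|q-p\|_Z\le2\delta$, then $q$ is within $\varepsilon$ of a point of $\mathrm{Alt}(\mathcal H)$.

We realize the process with *stacks*. Each pair has a stack of independent outcomes, read in order. Each state has a stack of independent uniform variables, used to draw actions. The cycle in Step 2 is drawn with a separate variable.

The stacks are *regular* if they contain only outcomes in the support of $p$ and every prefix of length at least $\delta^{-18}$ satisfies the following.

- At a pair $x$, its empirical law is within $2\delta^2$ of $p_x$, and within $2\delta^8$ if $x\in Z$.
- At a state, its empirical distribution function is within $\delta^2$ of the uniform one.

By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities,

$$\mathbb P(\text{irregular})\le O(1)\sum_{n\ge\delta^{-18}}e^{-2n\delta^{16}}\le e^{-1/\delta}.\tag{9}$$

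This is smaller than every negative power of $L$.

**Lemma 4.6 (Certification lemma).** Let $C$ be $C_{\rm mean}(p)$ or $C_{\rm path}(p)$, according to the variant.

(a) The probability that the test is reached and $p\notin\mathcal Q$ is $o(1/T)$.

(b) On regular stacks, Steps 1 and 2 have solutions, $\tilde p$ has the $\mathcal X$-type of $p$, and the test passes whichever cycle is drawn.

(c) On regular stacks, the sum of $f_i$ over Step 3, averaged over the draw, is at most $(C+o(1))L$ for $i=0$ and at most $-L/(2b)$ for $i\ge1$.

(d) On regular stacks in Algorithm 1, the average of $\sum_{B\in\mathcal B}D_Bv_i(B)$ over the draw is at most $O(\delta^8T)$ for $i\ge1$. For $i\in I$ the bound holds in absolute value.

Parts (b)–(d) are deterministic. They therefore also apply to the probe simulated by the audit, whose samples are not independent.

**Lemma 4.7 (Steering lemma).** Suppose $J_Y(p)=J^*(p)$, $q\in\mathcal M_\varepsilon$, $\|q-p\|_Y\le\delta$ and $\|y\|\le\sqrt\delta\,T$, and that at least $T/2$ steps remain. Let $F$ be the sum of $f$ during $\mathrm{Steer}(q,Y,y)$. Conditionally on the past:

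(a) $\mathbb E(\|F_{K_Y}-y\|-\sqrt L)_+=o(1)$.

(b) $\mathbb EF_i=\beta_i\cdot y+O(L/b^3)$ for $i\in I_Y\cup\{0\}$, with the $\beta_i$ of the restricted program.

(c) $\mathbb E(F_i+T/(4b))_+=o(1)$ for $i\in I_Y^c$.

**Lemma 4.8 (Audit lemma).** Let $d_B$ be the expectation of $D_B$ in the main branch, and put $\Gamma_i=\sum_{B\in\mathcal B}d_Bv_i(B)$. Then

$$\mathbb E[F_i\mid\text{audit}]=-\frac{1-\rho}\rho\,\Gamma_i+O(L\delta^{-6})\quad(i\in I\cup\{0\}),\qquad \mathbb E[F_i\mid\text{audit}]\le-\frac T{5b}\quad(i\in I^c).$$

### 4.2 Proof sketch of Theorem 4.1

The main branch pays $C_{\rm mean}L$ for exploration, and the test makes commitment to a suboptimal cycle negligible. What remains is the bias $\Gamma_i$, which comes from using optimal cycles in slightly wrong proportions. It can be far larger than $L$. However, it is $o(\rho T)$, so the audit has enough time to cancel it using optimal cycles alone. The audit's own exploration costs only $O(\rho L\delta^{-6})=o(L)$.

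For the lower bound, we write the visit frequencies of a run as a random mixture $W$ of optimal cycles. A change of measure weighted by $W_B$ shows that the runs which use $B$ must have ruled out $\mathcal H_B$. The weighted counts $\mathbb E[W_BN]/L$ then yield a feasible point of (5).

## 5 Related work

**Exact constants without constraints.** Programs such as (6) go back to Lai and Robbins (1985) and Graves and Lai (1997). Boone and Maillard (2025) proved the lower bound for communicating MDPs. They identified the flow constraints and the need to oversample optimal pairs, both of which we use, and showed that the constant is computationally hard in general. Boone (2025) attained it, using a regularization to handle its discontinuity. Our sets $\mathcal M_\varepsilon$ serve the same purpose. The scheme of estimating, exploring, testing and falling back follows Lattimore and Szepesvári (2017) and Dong and Ma (2023).

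**Fast rates with constraints.** Burnetas, Kanavetas and Katehakis (2017) found an exact constant for bandits with known costs and a sample-path budget. Flajolet and Jaillet (2015) and Li, Sun and Ye (2021) proved logarithmic bounds for bandits with knapsacks under structural or non-degeneracy conditions. Jiang and Ye (2024) gave instance-dependent sample complexity bounds for CMDPs. Our steering is a form of LP re-solving (Jasin and Kumar, 2012). The $\sqrt T$ cost of degeneracy is a known effect in revenue management (Bumpensanti and Wang, 2020), and Proposition 4.3 adapts it.

**Average-reward CMDPs.** Ross and Varadarajan (1989) studied sample-path constraints in known communicating models. Besides the works in Table 1, Yu, Baek and Lee (2026) treat duality and linear function approximation.

The estimator $\hat d_B$ is a U-statistic (Hoeffding, 1948). To our knowledge, its use to cancel a learner's own errors is new, as are the program (5) and both theorems.

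## 6 Conclusion

We determined the exact logarithmic regret of communicating, strictly feasible CMDPs. Under constraints in expectation, a learner pays only to certify the cycle that it uses. Under pathwise constraints it must certify the whole solution, and with noisy costs a logarithmic rate requires a unique multiplier.

Our error terms vanish very slowly and not uniformly in $p$, so the results do not replace finite-time or Bayesian bounds. It remains open whether $C_{\rm mean}$ can be attained without knowing $T$, or by a practical method such as posterior sampling.

## References

- Altman (1999). *Constrained Markov Decision Processes.*
- Bochnak, Coste and Roy (1998). *Real Algebraic Geometry.*
- Boone (2025). Asymptotically optimal regret in communicating Markov decision processes. Preprint.
- Boone and Maillard (2025). The regret lower bound for communicating Markov decision processes. Preprint.
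- Bumpensanti and Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science.*
- Burnetas, Kanavetas and Katehakis (2017). Asymptotically optimal multi-armed bandit policies under a cost constraint. *Probab. Eng. Inf. Sci.*
- Burnetas and Katehakis (1997). Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.*
- Chen, Jain and Luo (2022). Learning infinite-horizon average-reward Markov decision processes with constraints. arXiv:2202.00150.
- Dong and Ma (2023). Asymptotic instance-optimal algorithms for interactive decision making. *ICLR.*
- Flajolet and Jaillet (2015). Logarithmic regret bounds for bandits with knapsacks. Preprint.
- Goldman and Tucker (1956). Theory of linear programming. In *Linear Inequalities and Related Systems.*
- Graves and Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
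- Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Stat.*
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA.*
- Jasin and Kumar (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*
- Jiang and Ye (2024). Achieving $\tilde O(1/\epsilon)$ sample complexity for constrained Markov decision process. *NeurIPS.*
- Lai and Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Lattimore and Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS.*
- Li, Sun and Ye (2021). The symmetry between arms and knapsacks. *ICML.*
- Provodin, Kaptein and Pechenizkiy (2024). Efficient exploration in average-reward constrained reinforcement learning: Achieving near-optimal regret with posterior sampling. arXiv:2405.19017.
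- Puterman (1994). *Markov Decision Processes.*
- Ross and Varadarajan (1989). Markov decision processes with sample path constraints: The communicating case. *Oper. Res.*
- Yu, Bae and Lee (2026). Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.
- Yu, Baek and Lee (2026). Learning weakly communicating average-reward CMDPs: Strong duality and improved regret. arXiv:2605.11586.

## A Omitted details for Section 4

A *block* is a stretch of time during which one stationary policy is followed, for a duration fixed at its start. The auxiliary Lemmas A.1–A.5 are in Section A.8.

### A.1 Proof of the upper bounds in Theorems 4.1 and 4.2

We prove that $\limsup R_0/L$ is at most the stated constant. The limits then follow from parts (a).

**The fallback.** By Lemma 4.6(b) and (9), the fallback is entered with probability at most $e^{-1/\delta}$. Condition on the history at that moment. By Lemmas A.5 and 4.7, its expected sum of each $f_i$ is at most $O(L^2)$. If $K=I$, the same bound holds for the positive parts of these sums for $i\ge1$. So the fallback adds at most $o(1)$ to each bound below.

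**Theorem 4.1(b).** Consider the main branch.

- The pilot contributes $O(\sqrt L)$.
- Step 3 is bounded by Lemma 4.6(c) on regular stacks. Irregular stacks contribute $o(1)$.
- The blocks of Steps 4 and 6 that use a cycle in $\mathcal B$ contribute $\Gamma_i+O(1)$, by Lemma A.1.
- Other blocks in Step 4 occur only on irregular stacks, and contribute $o(1)$.
- Commitment to $B\notin\mathcal B$ means that $p\in\mathcal H_B$ and that the test passed. Then $p\notin\mathcal Q$, so this contributes $T\cdot o(1/T)$.

Now average with the audit. For $i\in I\cup\{0\}$, Lemma 4.8 cancels the term $(1-\rho)\Gamma_i$ and leaves $O(\rho L\delta^{-6})=O(\delta L)$. Therefore

$$R_0\le(C_{\rm mean}+o(1))L,\qquad R_i\le-(1-o(1))\frac L{2b}+O(\delta L)<0\quad(i\in I).$$

For $i\in I^c$, Lemma 4.6(d) and (9) give $\Gamma_i\le O(\delta^8T)$. Hence $R_i\le O(\delta^8T)-\delta^7T/(5b)<0$.

**Theorem 4.2(b).** The event $p\notin\mathcal Q$ contributes $o(1)$. So do the runs that enter the fallback, since the probe has length at most $L^2$.

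Suppose that the test passes and $p\in\mathcal Q$. Then $J_Y(p)=J^*(p)$ and $\|\tilde p-p\|_Y\le\delta$. The target has size $O(L^2)$, so Lemma 4.7 applies.

Since $Y=Z(\tilde p)$, the restricted and full programs of $\tilde p$ have the same optimal solutions. The multiplier of $\tilde p$ is unique, so $K_Y=I_Y$ for $\tilde p$. By Lemma 4.5(a), the same holds for $p$. The target aims the total of each $f_i$, $i\in I_Y$, at $-\sqrt L$. Lemma 4.7(a) and (c) therefore give $V_i=o(1)$ for every $i\ge1$.

On regular stacks $Y=Z$, so $\beta_0=-\lambda_I$. The other values of $Y$ have total probability at most $e^{-1/\delta}$ and conditional cost $O(L^2)$. By Lemma 4.7(b),

$$R_0\le\mathbb E\Big[G_0+\sum_i\lambda_iG_i\Big]+o(L).$$

In this expectation the pilot contributes $O(\sqrt L)$. Step 3 contributes at most $(C_{\rm path}+o(1))L$. Step 4 contributes $O(1)$, because $v_0+\sum_i\lambda_iv_i$ vanishes on $\mathcal B$. ∎

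### A.2 Proof of the lower bounds in Theorems 4.1 and 4.2

Let $\gamma=\liminf R_0/L$. By (4), $\gamma\ge0$, and we may assume $\gamma<\infty$. Work along a subsequence attaining $\gamma$, and pass to further subsequences as needed. By (4),

$$\mathbb EN_x=O(L)\quad(x\notin Z),\qquad |R_i|=O(L)\quad(i\in I).\tag{10}$$

**Step 1: a random mixture.** For each $h$, the sum $\sum_xN_x(p_xh-h(s_x))$ is a martingale with bounded increments, plus $O(1)$. So $N/T$ is balanced up to $o(1)$ in probability, and its mass outside $Z$ vanishes. By compactness, there is a probability vector $W$ on $\mathcal B$, a function of $N$, with

$$\mathbb E\|N/T-\mu_W\|\to0,\qquad\text{where }\mu_W=\sum_BW_B\mu_B.\tag{11}$$

We may assume that $\mathbb EW\to w$ and that $\mathbb E[W_BN_x]/L\to\eta_B(x)$ for $x\notin Z$. Since $R_0/T\to0$ and $\limsup R_i/T\le0$, the vector $w$ is an optimal mixture.

**Step 2: change of measure.** Let $q\in\mathcal M$ agree with $p$ on $Z$ and have all $\mathrm{KL}(p_x\|q_x)$ finite. Let $\Lambda$ be the log-likelihood ratio of the trajectory under $p$ against $q$. The martingale $\Lambda-\mathrm{KL}_N(p,q)$ has bounded increments and moves only outside $Z$. By (10), its second moment is $O(L)$.

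For any statistic $U\in[0,1]$ we have $\mathbb E[Ue^{-\Lambda}]\le\mathbb E_qU$. Jensen's inequality, under the law weighted by $U$, gives

$$\mathbb E[U\,\mathrm{KL}_N(p,q)]\ge\mathbb EU\cdot\log\frac{\mathbb EU}{\mathbb E_qU}-O(\sqrt L).\tag{12}$$

*For Theorem 4.1*, let $w_B>0$ and $q\in\mathrm{Alt}(\mathcal H_B)$. Take

$$U=\min\Big\{W_B,\ \min_{x\in B}\frac{N_x}{T\mu_B(x)}\Big\}.$$

By (11), $\mathbb EU\to w_B$. The set $B$ is a cycle of $q$ but is not in $\mathcal B(q)$, so some $x\in B$ has $\Delta^q_x>0$. Consistency and (4) at $q$ give $\mathbb E_qU\le T^{-1+o(1)}$. Since $U\le W_B$, (12) yields

$$\sum_{x\notin Z}\eta_B(x)\,\mathrm{KL}(p_x\|q_x)\ge w_B.\tag{13}$$

*For Theorem 4.2*, let $q\in\mathrm{Alt}(\mathcal G_Z)$, so that $a:=J^*(p)-J^*(q)>0$. Put

$$\Phi=\langle N,\Delta^q\rangle+\sum_{i\ge1}\lambda_i^q(-F_i)_+\ \ge0 .$$

By (4), $\mathbb E_q\Phi=R_0^q+\sum_i\lambda_i^qV_i^q+O(1)\le T^{o(1)}$.

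Under $p$, we have $F_i/T-\langle\mu_W,\bar f_i\rangle\to0$ in probability. Also, $\mu_W$ is a flow of $q$ with the same mean costs. Thus, up to errors that vanish in probability,

$$\frac\Phi T\ \ge\ \langle\mu_W,\bar c_0\rangle-J^*(q)\ =\ a-\sum_i\lambda_i\frac{F_i}T\ \ge\ a.$$

The last step uses pathwise consistency at $p$. Taking $U=\mathbf 1\{\Phi\ge aT/2\}$ in (12), with Markov's inequality under $q$, gives

$$\sum_{x\notin Z}\sum_B\eta_B(x)\,\mathrm{KL}(p_x\|q_x)\ge1.\tag{14}$$

**Step 3: balance.** Let $h$ satisfy $p_xh=h(s_x)$ for all $x\in Z$. Balance of $\mu^*$, applied to $h^2$, gives $\sum_x\mu_x^*\mathrm{Var}_{p_x}(h)=0$. So $h$ never changes on a step taken in $Z$.

It follows that $\sum_{x\notin Z}N_x(p_xh-h(s_x))$ is $O(1)$ plus a martingale with second moment $O(L)$. Multiplying by $W_B/L$ and taking expectations gives

$$\sum_{x\notin Z}\eta_B(x)\,(p_xh-h(s_x))=0.$$

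This holds for every such $h$. By linear algebra, $\eta_B$ extends to a balanced vector $\zeta_B$, whose entries on $Z$ may be negative.

**Step 4: a feasible point.** Consider the linear map that sends a vector to its imbalance, its entries outside $Z$, and its products with $\bar f_i$ for $i\in I\cup\{0\}$. Its range is closed. The imbalance of $\mathbb EN$ is $O(1)$, and by (10) we may assume that the images of $\mathbb EN/L$ converge. Hence there is a balanced $\zeta$ with

$$\zeta=\sum_B\eta_B\text{ outside }Z,\qquad \langle\zeta,\bar f_0\rangle=\gamma,\qquad \langle\zeta,\bar f_i\rangle\le0\quad(i\in I).$$

The vector $\zeta-\sum_{B:w_B>0}\zeta_B$ is balanced and is nonnegative outside $Z$. Add it to one $\zeta_B$ with $w_B>0$, so that these vectors sum to $\zeta$.

Fix $\alpha>0$. For $w_B>0$, put

$$\xi_B=\zeta_B/w_B+t\mu^*+\alpha\nu .$$

For $w_B=0$, take any $\xi_B\in\Xi(\mathcal H_B)$. For large $t$ these vectors are flows and satisfy all $m$ constraints of (5). Inequality (13) handles the alternatives with finite divergences. The other alternatives have $\mathrm{KL}_{\xi_B}=\infty$, because $\nu>0$. So $C_{\rm mean}\le\gamma+\alpha\langle\nu,\bar f_0\rangle$, and we let $\alpha\to0$.

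In the pathwise case, use $\xi=\zeta+t\mu^*+\alpha\nu$ and (14) in the same way. ∎

### A.3 Proof of Separation lemma (Lemma 4.5)

The model $p$ satisfies one of the finite systems that define its type, so $p\in\mathcal M_\varepsilon$ for small $\varepsilon$.

We use the following fact: a positive semialgebraic function $\varphi$ on $(0,1)$ satisfies $\varphi(\varepsilon)\ge\varepsilon^k$ near $0$, for some $k$ (Bochnak et al., 1998, §2.6).

For (a), let $E_\varepsilon$ consist of the models in $\mathcal M_\varepsilon$ whose $Y$-type differs from that of $p$. For (b), take $Y=Z$, and let $E_\varepsilon$ consist of the models in $\mathcal H\cap\mathcal M_\varepsilon$ at distance at least $\varepsilon$ from every point of $\mathrm{Alt}(\mathcal H)$.

In both cases $E_\varepsilon$ is compact and contains no model that equals $p$ on $Y$. Therefore

$$\varphi(\varepsilon)=\min\Big\{1,\ \inf_{q\in E_\varepsilon}\|q-p\|_Y\Big\}$$

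is positive. It is semialgebraic by Tarski–Seidenberg. For large $T$ we get $\varphi(\varepsilon)\ge\varepsilon^k>2\delta$, which proves both claims. ∎

### A.4 Proof of Certification lemma (Lemma 4.6)

**Coverage.** Fix a count vector $n$ and an empirical model $e$. The probability that the stack prefixes of lengths $n$ have empirical model $e$ is at most $\exp(-\mathrm{KL}_n(e,p))$. The probe allows only $L^{O(1)}$ pairs $(n,e)$. So the probability in (a) is at most $L^{O(1)}e^{-L-\sqrt L}=o(1/T)$.

For the rest of the proof, the stacks are regular.

**Navigation.** Consider a block of $n\ge\sqrt L$ steps that ends by time $O(n)$ and follows a policy $\pi$. Suppose that some state is reached from every state in expected time at most $H$ under $\pi$. Let $N'$ denote counts within the block. Subtracting two stack prefixes, and using $\delta^{-18}\le\delta^2n$, gives

$$N'(x,o)=N'(x)p_x(o)+O(\delta^2n),\qquad N'(s,a)=N'(s)\pi(a|s)+O(\delta^2n).$$

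Entries to a state and exits from it differ by at most one. So the state counts are invariant under the chain of $\pi$, up to $O(\delta^2n)$. By Lemma A.2, with $\mu_\pi$ the stationary distribution on pairs,

$$N'(x,o)=n\mu_\pi(x)p_x(o)+O(H\delta^2n).\tag{15}$$

**The pilot.** By (15), each pair is visited at least $c\sqrt L\ge\delta^{-18}$ times. So $p$ itself is an admissible choice of $\tilde p$. Every admissible choice is within $4\delta^2$ of $p$, and by Lemma 4.5(a) it has the $\mathcal X$-type of $p$. In particular, $\|\tilde p-p\|_Z\le4\delta^8$.

By Lemma A.2, every optimal mixture $w$ of $\tilde p$ satisfies

$$\Big|\sum_Bw_Bv_i(B)\Big|=O(\delta^8)\quad(i\in I),\qquad \sum_Bw_Bv_i(B)\le O(\delta^8)\quad(i\in I^c).\tag{16}$$

Together with (3) for $i=0$, this also gives $J^*(\tilde p)=J^*(p)+O(\delta^8)$.

**The plan.** We treat (5). For (6), omit the weights.

Fix $\gamma>0$ and a feasible point $(w,\xi_B)$ of value below $C+\gamma$. Put $\xi'_B=(1+\alpha)\xi_B+\alpha\nu$. For a small fixed $\alpha>0$, the value is still below $C+\gamma$ and all $m$ constraints are strict. Both facts survive moving $w$ slightly toward $w^\circ$.

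We now transfer this point to $\tilde p$. Lemma A.3 with $z=0$ gives an optimal mixture of $\tilde p$ within $O(\delta)$ of $w$. Let $\tilde\xi_B$ be the flow of $\tilde p$ with the same mass and action probabilities as $\xi'_B$. By Lemma A.2, $\tilde\xi_B=\xi'_B+O(\delta)$.

For large $T$, the entries of $\tilde\xi_B$ lie in $[1/b,b]$ and $\tilde\xi_B\ge(1+\alpha)\xi_B$. The constraints hold with margin $1/b$, and the value is below $C+\gamma$.

It remains to check (8). Suppose some $q$ violates it. By Lemma 4.5(b), there is $q'\in\mathrm{Alt}(\mathcal H_B)$ within $\varepsilon$ of $q$. Lemma A.4 then gives

$$1+\alpha\le\mathrm{KL}_{\tilde\xi_B}(p,q')\le1+1/b+\sqrt\varepsilon,$$

which is false for large $T$. Since $\gamma$ was arbitrary, Step 2 finds a plan of value at most $C+o(1)$, uniformly over regular stacks.

**Exploration.** The policy of Step 3 gives each action probability at least $1/(|\mathcal A|b^2)$, so $H\le b^{O(1)}$. The vector $\xi$ is balanced for $p$ up to $O(b\delta^2)$. By Lemma A.2 and (15), the counts of Step 3 are

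$$N'(x,o)=L\xi_x\tilde p_x(o)+O(b^{O(1)}\delta^2L).\tag{17}$$

Multiplying by $f_i(x,o)$, summing, and averaging over the draw proves (c).

**The test.** By (15), Step 4 visits each pair of $Z$ at least $cL\delta^{-3}$ times. By Pinsker's inequality, every $q\in\mathcal Q$ has $\|q-\hat p\|_Z=O(\delta^{3/2})$. Hence $\|q-\tilde p\|_Z\le\delta$.

By (17), $N\ge(1-\delta)L\xi$, so $\mathrm{KL}_\xi(\hat p,q)\le1+2\delta$. Lemma A.4 gives $\mathrm{KL}_\xi(\tilde p,q)<1+1/b$. By (8), $q\notin\mathcal H$. The test therefore passes, which proves (b).

Finally, $D_B=T\,\mathbf 1\{B\text{ is drawn}\}+O(L^2)$. So (d) follows from (16). ∎

### A.5 Proof of Steering lemma (Lemma 4.7)

By Lemma 4.5(a), the procedure uses the true sets $\mathcal B_Y,I_Y,K_Y$. Let $n_k$ be the remaining time and $y_k$ the remaining target at the start of round $k$. Since $n_{k+1}\le\sqrt\delta\,n_k$, there are $O(L/b^3)$ rounds.

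Call round $k$ *accurate* if its sum of each $f_i$, $i\ge1$, is within $C_1\delta n_k$ of the value predicted by $q$, where $C_1$ is a large constant. By Lemmas A.1 and A.2 and Azuma's inequality, a round with $n_k>\sqrt L/2$ is inaccurate with conditional probability $O(e^{-c\delta^2n_k})$.

Let $j$ be the first round that is inaccurate or has $n_j\le\sqrt L/2$. We claim that $\|y_k\|\le2C_1\sqrt\delta\,n_k$ for all $k\le j$. This holds for $k=1$. If it holds for some $k<j$, then (7) is solvable by Lemma A.3 with $w=w^\circ$. Accuracy then gives

$$\|y_{k+1}\|\le C_1\delta n_k\le2C_1\sqrt\delta\,n_{k+1},$$

which proves the claim.

The final error is thus at most $\|y_j\|+n_j\le2n_j$. Consequently,

$$\mathbb E(\|F_{K_Y}-y\|-\sqrt L)_+\le\sum_{k:\,n_k>\sqrt L/2}O\big(n_ke^{-c\delta^2n_k}\big)=o(1).$$

This is (a).

Every block uses a cycle of $\mathcal B_Y$. By Lemma A.1 and (3), $\mathbb EF_i=\beta_i\cdot\mathbb EF_{K_Y}+O(L/b^3)$. Together with (a), this gives (b).

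The first round is accurate except with probability $o(1/T)$. When it is, (7) gives $F_i\le-n_1/b+O(\sqrt\delta\,n_1)\le-T/(4b)$ for $i\in I_Y^c$. This proves (c). ∎

### A.6 Proof of Audit lemma (Lemma 4.8)

**Unbiasedness.** Define the pool directly from the stacks, using the true $Z$, whether or not the run reads all of it. A uniformly permuted i.i.d. sample is again i.i.d., and the probe never exhausts the pool. The simulated probe therefore has exactly the law of the real one, so

$$\mathbb E\hat d_B=d_B.$$

Let $E_1$ be the event that the following all hold:

- the survey succeeds in the sense of Lemma A.5;
- the whole pool has been read by the end of Step 2;
- the pool's empirical laws are within $\delta^2$ of $p$, and within $\delta^8$ on $Z$.

This event is determined by the end of Step 2, and on it the algorithm computes the $\hat d_B$ just defined. Let $E\subseteq E_1$ be the event that also $\|\hat v(B)-v_K(B)\|\le\delta^8$ for all $B\in\mathcal B$. Lemmas A.1 and A.5, with the Hoeffding and Azuma inequalities, give $\mathbb P(E^c)=O(T^{-3})$.

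On $E_1$, the conditional mean of $\hat v(B)$ at the end of Step 2 is $v_K(B)+O(e^{-c\ell})$, by Lemma A.1. Since $0\le\hat d_B\le T$,

$$\mathbb E\Big[\mathbf 1_E\sum_B\hat d_B\hat v(B)\Big]=\Gamma_K+O(T^{-2}).\tag{18}$$

**The target is small.** Condition on a pool as in $E_1$. Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963, §6). So the bound (9) holds for the permuted pool.

Lemma 4.6(d) then gives $\|\sum_B\hat d_Bv_K(B)\|=O(\delta^8T)$. On $E$, it follows that

$$\|y\|=O(L^3+\delta^8T/\rho)=O(\delta T).$$

Thus Lemma 4.7 applies on $E$, with $Y=\mathcal X$.

**Conclusion.** Let $i\in I\cup\{0\}$. The survey contributes $O(L\delta^{-6})$. Steps 2 and 4 contribute $\beta_i\cdot\mathbb E[\mathbf 1_EG_K]+O(1)$, by Lemma A.1 and (3). Steering contributes $\beta_i\cdot\mathbb E[\mathbf 1_Ey]+O(L)$.

The terms in $G_K$ cancel. Equation (18) and the identity $\beta_i\cdot\Gamma_K=\Gamma_i$ give the first claim. The second follows from Lemma 4.7(c), since only $O(L^3)$ steps precede the steering. ∎

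### A.7 Proof of Proposition 4.3

By LP duality, each multiplier has a function $h$ for which the inequality in (2) holds. Let $M'$ be the martingale obtained by centering

$$f_0(x_t,o_t)+\sum_i\lambda'_if_i(x_t,o_t)+h'(s_{t+1})$$

given $x_t$, and define $M''$ likewise. With $\kappa=\max(\|\lambda'\|,\|\lambda''\|)$, every trajectory satisfies

$$F_0+\kappa\sum_{i\ge1}(F_i)_+\ge\max(M',M'')-O(1).$$

Put $M=M'-M''$. Taking expectations gives $R_0+\kappa\sum_iV_i\ge\frac12\mathbb E|M|-O(1)$.

The increments of $M$ are bounded. By hypothesis, their conditional variances are bounded below. So $\mathbb EM^2\ge cT$ and $\mathbb EM^4=O(T^2)$. By Hölder's inequality,

$$\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{(\mathbb EM^4)^{1/2}}=\Omega(\sqrt T).$$

For the upper bound, run the fallback from the start. Lemma 4.7 bounds $R_0$, $\mathbb E\|F_K\|$, and $V_i$ for $i\in I^c$, by $O(L^2)$. For $i\in I$ and after a successful survey, Lemma A.1 and (3) show that $F_i-\beta_i\cdot F_K$ is a martingale with bounded increments, plus $O(L^2)$. Hence $V_i=O(\sqrt T)$. ∎

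### A.8 Auxiliary lemmas

**Lemma A.1 (Blocks).** Let $\pi$ be the uniform policy, or $\pi_B$ for a cycle $B$ of $p$. Let $g(x,o)$ be a fixed function. Its sum over a block of $n$ steps is $n\langle\mu_\pi,\bar g\rangle+O(1)$ plus a martingale with bounded increments. If $n=2\ell$ and $S!$ divides $\ell$, its expected average over the last $\ell$ steps is $\langle\mu_\pi,\bar g\rangle+O(e^{-c\ell})$.

*Proof.* Since $p$ is communicating, the chain has a single recurrent class. The first claim follows by telescoping a solution of the Poisson equation. The period of the class divides $S!$, and the state law averaged over a period converges geometrically. This gives the second claim. ∎

**Lemma A.2 (Perturbation).** Let $P$ be a chain on $\mathcal S$ in which some state $s^*$ is reached from every state in expected time at most $H$, where $H\ge1$. Let $\sigma$ be its stationary law. Every row vector $u\ge0$ satisfies

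$$\big\|u-\|u\|_1\sigma\big\|\le H\,\|u-uP\|_1 .$$

In particular, if $B$ is a cycle of both $p$ and $q$, then $\mu_B^q=\mu_B+O(\|q-p\|_B)$.

*Proof.* Fix a state $s$. Let $g$ be the expected sum of $\mathbf 1_s-\sigma(s)$ before hitting $s^*$. Then $\|g\|\le H$ and $g-Pg=\mathbf 1_s-\sigma(s)$. Multiply by $u$. For the last claim, take the chain of $\pi_B$ under $p$, and let $u$ be the state marginal of $\mu_B^q$. ∎

**Lemma A.3 (Weights).** Let $w$ be an optimal mixture of the program of $p$ restricted to $Y$, with positive entries and slack on $I_Y^c$. There is $c>0$ with the following property. If $q$ has the $Y$-type of $p$, $\|q-p\|_Y\le\delta$ and $\|z\|\le c$, then some probability vector $w'=w+O(\delta+\|z\|)$ on $\mathcal B_Y$ satisfies

$$\sum_Bw'_Bv^q_{K_Y}(B)=z,\qquad \sum_Bw'_Bv_i^q(B)\le-c\quad(i\in I_Y^c).$$

*Proof.* The rows $v_k$, $k\in K_Y$, are independent and annihilate $w$, whereas the all-ones row does not. Together they therefore have full row rank. By Lemma A.2, the corresponding matrix for $q$ differs by $O(\delta)$, so it has a bounded right inverse. Use this inverse to correct $w$. A small correction preserves positivity and the strict inequalities. ∎

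**Lemma A.4 (Stability of information).** Let $\xi$ have entries in $[1/b,b]$. Let $p',p''$ have the support of $p$ and lie within $\varepsilon$ of $p$, and let $\|q'-q''\|\le\varepsilon$. If $\mathrm{KL}_\xi(p',q')\le2$, then

$$\mathrm{KL}_\xi(p'',q'')\le\mathrm{KL}_\xi(p',q')+\sqrt\varepsilon .$$

*Proof.* We have $p'_x(o)\log(1/q'_x(o))\le2b+\log|\mathcal O|$. So $q'_x(o)\ge e^{-O(b)}$ on the support of $p$, and this lower bound is much larger than $\varepsilon$. On the segment from $(p',q')$ to $(p'',q'')$, the partial derivatives of $\mathrm{KL}_\xi$ in these coordinates are therefore at most $e^{O(b)}$ in absolute value. Finally, $e^{O(b)}\varepsilon\le\sqrt\varepsilon$. ∎

**Lemma A.5 (Survey).** Given any past, with probability at least $1-T^{-3}$ a survey returns a model $q\in\mathcal M_\varepsilon$ that is within $2\delta^2$ of $p$ and has the $\mathcal X$-type of $p$.

*Proof.* By Lemma A.1 and Azuma's inequality, every pair is visited $L\delta^{-5}$ times, except with probability $O(e^{-cL\delta^{-6}})$. By Hoeffding's inequality, the empirical model is within $\delta^2$ of $p$, except with probability $O(e^{-2L/\delta})$. In that case $p$ is an admissible output, and every admissible output is within $2\delta^2$ of $p$. Lemma 4.5(a) identifies its $\mathcal X$-type. ∎
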